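\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{{\rm d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title[The closure of incomplete Brownian market models]{The closure of incomplete Brownian market models in expected utility maximization}
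\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the limits of incomplete Brownian market models in the problem of maximizing expected utility from nonnegative final wealth, with no stability condition on the volatility or its kernel. Markets are compared through their optimal values for all bounded, continuous, concave utility functions, which may depend on a state variable. We prove that the Girsanov perturbations, not necessarily small, of the drift of one Black--Scholes stock, in a filtration with one additional Brownian motion, are dense among all markets with continuous prices, at most countably many assets and a num\'eraire portfolio. Conversely, every sequence of such markets with tight states and tight num\'eraire portfolios has a subsequence converging to a market of the same kind. When the state is the whole scenario, a market on a Polish space is such a limit if and only if its payoffs and deflators satisfy Jensen's inequality for biconcave functions. This criterion involves no filtration, and it rules out the one-period model with three distinct nonzero returns. We compute the limit when the time averages of an explicit matrix of coefficients converge. Finally, for power utility with finite value, we deduce that along bounded exponential tilts and mixtures of the reference measure the logarithm of the value is holomorphic in a strip. Its width is the same for all continuous markets and is optimal.
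\end{abstract}

\maketitle

\section{Introduction}

Merton \cite{Mer71} formulated expected utility maximization in continuous time, and Kramkov and Schachermayer \cite{KS} gave its existence and duality theory for general incomplete markets. Since a model is never known exactly, much of the later work asks how the solution depends on it. Continuity with respect to the market price of risk was proved in \cite{LZ}, and with respect to the probability measure in \cite{KZ}. Second-order expansions in the market price of risk were obtained in \cite{LMZ,MS}. In these works the traded sources of noise stay fixed. Weston \cite{Wes} let them vary and found that stability can fail in the presence of a random endowment.

Our starting point is the article \cite{BS} of Backhoff Veraguas and Silva. In a Brownian model they distinguish a \emph{strong} perturbation, which changes the coefficients of the wealth equation, from a \emph{weak} one, which keeps the equation and changes the measure by Girsanov's theorem. Under weak perturbations the value is the support function of a fixed convex set, and this yields its first-order sensitivities. The method requires the kernel of the volatility to stay fixed, and its sensitivities generally differ from the strong ones. Two questions follow. How much of the space of models can weak perturbations reach? And if the kernel may move, or even oscillate without converging, which problems appear in the limit?

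We answer both. In the spirit of \cite{BS}, we compare markets only through their optimal values. We allow bounded utilities which depend on a state variable, so that changes of beliefs are recorded too. By a \emph{continuous market} we mean one with continuous prices, at most countably many assets and a num\'eraire portfolio, in an arbitrary filtration.

Theorem \ref{thm:closure} says that every continuous market is a limit of weak perturbations, and also of strong perturbations, of the drift of a single stock with constant volatility, in the filtration of two Brownian motions. So the kernel, the number of assets and the choice between the two formulations make no difference to the closure. It also says that nothing else appears: any sequence of continuous markets with tight states and num\'eraire portfolios has a subsequence converging to a continuous market.

Theorem \ref{thm:static} describes the closure intrinsically. Take a market given only by its set of attainable payoffs on a Polish space, as in the abstract theory of \cite{KS}. It belongs to the closure exactly when the budget inequality between payoffs and deflators extends from products to all bounded continuous biconcave functions. In that case it is reproduced exactly by a continuous market on a larger probability space.

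Theorem \ref{thm:effective} identifies the limit for oscillating coefficients, provided the time averages of a certain matrix converge. With $n$ Brownian motions the limit has $n+1$ assets, even if each approximating model has one. Theorem \ref{thm:analytic} returns to sensitivity analysis. For power utility with finite value, and along bounded exponential tilts or mixtures of the measure, it gives derivatives of all orders, with bounds and an optimal radius of convergence that are the same in every continuous market.

Sufficient conditions for the values to follow a convergent sequence of prices are given in \cite{BDG} for weak convergence and in \cite{BBBE} for an adapted Wasserstein distance. There the limit model is prescribed. The compactness theory of filtered processes \cite{BBPSZ} produces limits of prices, but the limit of the prices can be the wrong market (Example 1 below). The averaging of the squared Sharpe ratio under a fast factor is familiar from \cite{FSZ}, and our $n+1$ assets are the funds of Merton \cite{Mer73}. Duffie and Huang \cite{DH} implement complete markets by continuous trading in few securities, and Delbaen \cite{Del} characterizes sets of martingale measures when the filtration is given. We know of no earlier description of the closure, nor of a criterion in which the filtration is unknown. Convergent expansions are available for quadratic BSDEs with small BMO data \cite{KP}, and for perturbations of preferences in stochastically dominant markets \cite{MZ}. Theorem \ref{thm:analytic} gives the exact width of the strip and needs no assumption on the filtration or the coefficients.

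Several ideas come from other subjects. The duality between biconcave functions and martingales that move one group of coordinates at a time is due to Burkholder \cite{Bur} and to Aumann and Hart \cite{AH}. In the calculus of variations it is Pedregal's characterization of laminates \cite{Ped}, and Lemma \ref{lem:laminate} is a version of it. Gaining compactness by a random time change goes back at least to \cite{Kur}. Building a limit from the joint law of countably many test variables is as in the theory of graph limits \cite{BaSz}. The model for Theorem \ref{thm:analytic} is the analyticity of effective conductivities \cite{Ber,Mil}. Our contribution is to show that continuous markets are exactly the laminates of utility maximization, and to draw the consequences.

Section \ref{sec:problem} contains the definitions, the results and three counterexamples. In Section \ref{sec:trees} we approximate markets by binary trees and construct the limits. The theorems are proved in Section \ref{sec:proofs}, and Section \ref{sec:final} discusses their scope. The appendix collects two arguments from convex analysis.

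\section{Problem statement}\label{sec:problem}

We fix a horizon $T>0$ and a Polish space $E$. We write $\RR_+=[0,\infty)$, $\one$ for a vector of ones and $\cE$ for the stochastic exponential. A set $\mathcal A\subset L^0_+$ is \emph{solid} if $0\le X'\le X\in\mathcal A$ implies $X'\in\mathcal A$. Its polar is
$$\mathcal A^\circ:=\{Y\in L^0_+ : \EE[XY]\le 1\text{ for all }X\in\mathcal A\}.$$
By the bipolar theorem \cite{BrS}, $\mathcal A^{\circ\circ}$ is the smallest convex solid set which is closed in probability and contains $\mathcal A$.

\begin{definition}
A \emph{market} $\M=(\Omega,\cF,\PP,\cC,\eta)$ consists of a probability space, an $E$-valued random variable $\eta$ called the \emph{state}, and a set $\cC\subset L^0_+$ which contains $1$ and is convex, solid, and closed and bounded in probability.
\end{definition}

The elements of $\cC$ are the payoffs attainable from unit capital, and those of $\cD:=\cC^\circ$ are the deflators. By \cite[Theorem 1.1]{Kar} there is a unique strictly positive $N\in\cC$ with $1/N\in\cD$, the \emph{num\'eraire portfolio}. Indices and primes on $\M$ carry over to $\cC,\cD,N,\eta$, and expectations are taken in the market concerned.

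\begin{definition}
Let $(S^i)$ be a finite or countable family of continuous semimartingales on $[0,T]$ with deterministic initial values, in a filtration satisfying the usual conditions, and let $\cF=\cF_T$. A \emph{wealth process} is a nonnegative process $1+\int H^\top\dd S$ involving finitely many assets. Suppose there is a strictly positive wealth process $(N_t)$ such that $1/N_t$ and all $S^i_t/N_t$ are local martingales. Let $\cC$ be the closure in probability of the solid hull of the final values of wealth processes. With any state, this is called a \emph{continuous market}. Its num\'eraire portfolio is $N=N_T$.
\end{definition}

The basic example is the \emph{Samuelson model} of \cite{BS},
\begin{equation}\label{eq:samuelson}
\dd S_t=\mathrm{diag}(S_t)\,(\mu_t\,\dd t+\sigma_t\,\dd W_t),
\end{equation}
with $d$ stocks, in the filtration of an $n$-dimensional Brownian motion $W$, where $1\le d\le n$. The processes $\mu$, $\sigma$ and $(\sigma\sigma^\top)^{-1}$ are predictable and bounded. We set
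$$\lambda:=\sigma^\top(\sigma\sigma^\top)^{-1}\mu,\qquad \Pi:=\sigma^\top(\sigma\sigma^\top)^{-1}\sigma .$$
Thus $I-\Pi$ projects onto the kernel of $\sigma$, and $1/N=\cE(-\int\lambda^\top\dd W)_T$.

We denote by $\B$ the Black--Scholes model with $d=1$, $n=2$, $\mu=0$ and $\sigma=(1,0)$. Let $h$ be a bounded predictable scalar process. The \emph{strong perturbation} of $\B$ by $h$ replaces $\mu$ with $h$. The \emph{weak perturbation} keeps $\cC$ and replaces $\PP$ with $\cE(\int h\,\dd W^1)_T\cdot\PP$. Either may be given any $\cF_T$-measurable state.

\begin{definition}
A \emph{test utility} is a bounded continuous function $\Phi:E\times\RR_+\to\RR$ which is concave, and hence nondecreasing, in its second variable. We set
$$u_\M(\Phi):=\sup_{X\in\cC}\EE[\Phi(\eta,X)],$$
and write $\M_k\to\M$ if $u_{\M_k}(\Phi)\to u_\M(\Phi)$ for every test utility $\Phi$.
\end{definition}

Other initial capitals are included by rescaling $\Phi$. If $E$ is a point, we compare ordinary utility functions. If $\eta=W$ and $\Phi(e,x)=D(e)U(x)$, we obtain the support function of \cite{BS} evaluated at the density $D$.

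\begin{remark}\label{rem:tight}
Call $\Phi$ \emph{truncated at $b$} if $\Phi(e,x)=\Phi(e,x\wedge b)$. Suppose the values converge for all truncated test utilities. Then $\eta_k\to\eta$ in law, and
$$\limsup_k\sup_{X\in\cC_k}\PP(X\ge b)\le\sup_{X\in\cC}\EE[(X/b)\wedge1]\longrightarrow0\quad\text{as }b\to\infty.$$
It follows that $\M_k\to\M$. It also follows that $(\eta_k,X_k)$ is tight in $E\times\RR_+$ for any choice of $X_k\in\cC_k$, in particular for $X_k=N_k$.
\end{remark}

For the unbounded utilities of \cite{BS} we use a moment condition on the sequence:
\medskip

\noindent{\bf(M)} $\quad\sup_k\EE[N_k^r]<\infty$ for every $r>0$.
\medskip

\noindent It holds for Samuelson models with $\int_0^T|\lambda^k|^2\dd t\le K$, since then $\EE[N_k^r]\le e^{r(r+1)K/2}$. The next result is proved in the appendix.

\begin{proposition}\label{prop:wealth}
Let $\M_k\to\M$, let $D:E\to(0,\infty)$ be bounded and continuous, and let $U:\RR_+\to\RR_+$ be continuous, strictly increasing and strictly concave, with $U(0)=0$. Assume either that $U$ is bounded, or that {\bf(M)} holds and $U(x)\le Cx^{1/p}$ for some $p>1$. Then $u_{\M_k}(DU)\to u_\M(DU)$. The optimal payoffs $\hat X_k$ and $\hat X$ exist and are unique, and $(\eta_k,\hat X_k)\to(\eta,\hat X)$ in law.
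\end{proposition}

We can now state the main result.

\begin{theorem}\label{thm:closure}
{\rm(i)} Every continuous market is the limit of a sequence of weak perturbations of $\B$, and also of a sequence of strong perturbations of $\B$. If its num\'eraire portfolio has moments of all positive orders, both sequences can be chosen to satisfy {\bf(M)}.

{\rm(ii)} Let $\M_k$ be continuous markets such that $(\eta_k,N_k)$ is tight in $E\times\RR_+$. Then a subsequence converges to a continuous market, which may have countably many assets.
\end{theorem}

By Remark \ref{rem:tight}, every convergent sequence has the tightness required in (ii).

Call $F:\RR_+^m\times\RR_+^m\to\RR$ \emph{biconcave} if $F(\cdot,y)$ and $F(x,\cdot)$ are concave for all $x,y$. Consider the following property of a market:
\medskip

\noindent{\bf(J)} For every $m$, all $X\in\cC^m$ and $Y\in\cD^m$, and every bounded continuous biconcave $F$,
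$$\EE\big[F(X/N,\,NY)\big]\le F(\one,\one).$$
For $m=1$ and $F(x,y)=(xy)\wedge b$, with $b\to\infty$, this is the budget inequality $\EE[XY]\le1$. Every continuous market satisfies {\bf(J)}, by Lemma \ref{lem:ito} below. The converse takes the following form.

\begin{theorem}\label{thm:static}
Let $\M$ be a market with $\Omega=E$, $\cF$ the Borel $\sigma$-field and $\eta$ the identity. The following are equivalent.
\begin{itemize}
\item[(a)] $\M$ is a limit of weak perturbations of $\B$.
\item[(b)] $\M$ is a limit of continuous markets.
\item[(c)] There is a continuous market $\M'$, whose state has law $\PP$, such that $X(\eta')\in\cC'$ for all $X\in\cC$ and $Y(\eta')\in\cD'$ for all $Y\in\cD$.
\item[(d)] $\M$ satisfies {\bf(J)}.
\end{itemize}
\end{theorem}

In (c), the bipolar theorem shows that $\EE[X'\,|\,\eta'=\cdot\,]\in\cC$ for each $X'\in\cC'$. So $\M'$ offers every payoff of $\M$, and otherwise only noisy versions of them. By Jensen's inequality the two markets have exactly the same values.

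We next identify the limit of oscillating Samuelson models. To \eqref{eq:samuelson} we associate the $(n+1)\times(n+1)$ matrix
$$G(\mu,\sigma):=\begin{pmatrix}\Pi&\lambda\\ \lambda^\top&|\lambda|^2\end{pmatrix}.$$
Let $\iota:\RR^n\to\RR^{n+1}$ be the inclusion of the first $n$ coordinates. Then $G(\mu,\sigma)$ takes values in the closed convex set
$$\Gamma_d:=\{G\text{ symmetric} : G\succeq0,\ \ \iota^\top G\iota\preceq I,\ \ \mathrm{tr}(\iota^\top G\iota)=d\}.$$
For $G\in\Gamma_d$ the matrix $G^{1/2}\iota\iota^\top G^{1/2}$ has the same nonzero eigenvalues as $\iota^\top G\iota$, so $\Sigma:=(G-G\iota\iota^\top G)^{1/2}$ is well defined. Given a bounded $\Gamma_d$-valued process $G$, predictable for $W$, take an independent $(n+1)$-dimensional Brownian motion $W'$ and set
\begin{equation}\label{eq:effective}
M:=\int G\iota\,\dd W+\int\Sigma\,\dd W',\qquad R:=M+\int Ge_{n+1}\,\dd t,
\end{equation}
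where $e_{n+1}$ is the last basis vector. Let $\M(G)$ be the continuous market with prices $R^1,\dots,R^{n+1}$, the augmented filtration of $(W,M)$ and state $W$. Here $1/N=\cE(-M^{n+1})_T$.

\begin{theorem}\label{thm:effective}
Let $G$ be bounded, predictable and $\Gamma_d$-valued.

{\rm(i)} Let $\M_k$ be Samuelson models with $d$ stocks, driven by $W$ and with state $W$. If
\begin{equation}\label{eq:average}
\int_0^tG(\mu^k_s,\sigma^k_s)\,\dd s\longrightarrow\int_0^tG_s\,\dd s\quad\text{in probability, for every }t\le T,
\end{equation}
then $\M_k\to\M(G)$.

{\rm(ii)} There are Samuelson models with $d$ stocks which satisfy \eqref{eq:average}.
\end{theorem}

Our last theorem concerns weak sensitivities of all orders. We leave the perturbed measures unnormalized, since normalization only subtracts an explicit function.

\begin{theorem}\label{thm:analytic}
Let $\M$ satisfy {\bf(J)}; for instance, let it be continuous. Let $U(x)=x^{1-\gamma}/(1-\gamma)$ with $\gamma>0$, $\gamma\ne1$, and put $\rho:=\pi\min(1,\gamma)$. Let $(\QQ_\tau)_{\tau\in\RR}$ be either
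$$\QQ_\tau=e^{\tau\xi}\cdot\PP\ \text{ with }0\le\xi\le1,\qquad\text{or}\qquad \QQ_\tau=\PP+e^\tau\QQ\ \text{ with a probability }\QQ\ll\PP.$$
Set $f(\tau):=\log|\sup_{X\in\cC}\int U(X)\,\dd\QQ_\tau|$ and assume $f(0)<\infty$. Then $f$ extends holomorphically to the strip $|\im z|<\rho$, and
\begin{equation}\label{eq:pick}
0\le\im f(z)\le\im z\qquad\text{for }0\le\im z<\rho.
\end{equation}
Moreover, $|f^{(m)}(\tau)|\le\frac12m!\,\rho^{1-m}$ for all real $\tau$ and all $m\ge2$. The number $\rho$ cannot be increased, even for $\M=\B$.
\end{theorem}

\begin{remark}
(i) The map $w=\tanh(\pi z/4\rho)$ sends the strip onto the unit disc. Hence the power series of $f$ in $w$ converges geometrically for every real $\tau$, however large, and its first $m$ nonconstant terms depend only on $f'(0),\dots,f^{(m)}(0)$.

(ii) Suppose that continuous markets converge and satisfy {\bf(M)}, that $\gamma<1$, and that $\xi$ is a fixed continuous function of the state. By Proposition \ref{prop:wealth}, \eqref{eq:pick} and Vitali's theorem, the sensitivities of every order converge too.
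\end{remark}

\subsection{Counterexamples}

The first example shows that the limit of the markets need not be given by the limit of the prices. The second shows that the closure does not contain all frictionless markets. The third concerns the role of two hypotheses.

\begin{proof}[Example 1]
Let $d=1$, $n=2$, $\mu^k=0$, and let $\sigma^k$ alternate between $(1,0)$ and $(0,1)$ on intervals of length $T/2k$. Jointly with $W$, the process $\int\sigma^k\dd W$ converges in law to a Brownian motion having correlation $1/2$ with each coordinate of $W$. It is therefore independent of $W^1-W^2$. A logarithmic investor who believes that $W$ has drift $(1,-1)$ gains nothing from trading this limit. In each approximating model she faces a Sharpe ratio of $\pm1$ and gains $T/2$. Theorem \ref{thm:effective} gives the correct limit $G=\mathrm{diag}(\frac12,\frac12,0)$, which has two nonconstant assets.
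\end{proof}

\begin{proof}[Example 2]
Let $\Omega$ have three points of positive probability. Let the return $s$ take three distinct nonzero values, not all of the same sign, and let $\cC$ be the solid hull of the nonnegative variables $1+\theta s$, $\theta\in\RR$. Then $N=1+\theta^*s$, with $\EE[1/N]=1$ and $\EE[s/N]=0$.

Choose $r\ne0$ with $\EE[r]=\EE[rs]=0$. It vanishes nowhere, because the values of $s$ are distinct. The three values of $(s,r)$ lie off the axes, so they miss one of the four closed quadrants. Changing signs, we may assume that $s>0$ or $r>0$ at every point. For small $\eps>0$ we have
$$X_\eps:=N+\eps s\in\cC,\qquad Y_\eps:=1/N+\eps r\in\cD.$$
The function $F(x,y)=-(a-x)^+(a-y)^+$ is bounded and biconcave on $\RR_+^2$. For $a>1$ close to $1$ we have $F(X_\eps/N,NY_\eps)=0>F(1,1)$. Thus {\bf(J)} fails, and by Theorem \ref{thm:static} this market is not a limit of continuous markets.

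If $\EE[s]\neq0$, this remains true when only utilities without state are compared. Otherwise Theorem \ref{thm:closure}(ii) gives a continuous market $\M'$ with the same values for all such utilities. Now $\theta^*\ne0$, so $N$ is injective. Take $\eps$ small, $X\in\{N,X_\eps\}$ and $Y\in\{1/N,Y_\eps\}$. Then $\EE[XY]=1$ and $Y=U'(X)$ for some smooth bounded $U$ as in Proposition \ref{prop:wealth}, so $X$ is optimal for $U$. By that proposition the optimizer $X'$ in $\M'$ has the law of $X$, and its first-order condition gives $U'(X')\in\cD'$.

The pair $(N,1/N)$ shows that $N'$ has the law of $N$. Hence $N'=N(\zeta)$ for some $\Omega$-valued $\zeta$ with law $\PP$. Any $V\in\cC'$ with the law of $N'$ equals $N'$, since $\EE[V/N']\le1$ and $\EE[\log(V/N')]=0$. The same holds for $1/N'$ in $\cD'$. The pairs $(N,Y_\eps)$ and $(X_\eps,1/N)$ therefore give $Y_\eps(\zeta)\in\cD'$ and $X_\eps(\zeta)\in\cC'$. This contradicts {\bf(J)} for $\M'$.
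\end{proof}

\begin{proof}[Example 3]
Let $\Omega=E=\{1,2\}$ carry the uniform law, with $\eta$ the identity. The market $\cC=\{0\le X\le1\}$ has no risky asset and is continuous. In a complete market, one of the payoffs $2\cdot1_{\{\eta=i\}}$ is attainable. The test utilities $1_{\{e=i\}}(x\wedge2)$ then show that our market is not a limit of complete ones. So $\B$ needs its second Brownian motion.

Next let $\cC$ be the solid hull of $\{(1+\theta,1-\theta):0\le\theta\le1\}$, a binomial model without short sales, and let $\xi=1_{\{1\}}$. Then $f(\tau)-f(0)$ equals $\log\frac{1+e^\tau}2$ for $\tau\le0$ and $\gamma\log\frac{1+e^{\tau/\gamma}}2$ for $\tau\ge0$. Thus $f''(0)$ does not exist, and {\bf(J)} cannot be dropped from Theorem \ref{thm:analytic}.
\end{proof}

\section{Continuous markets as limits of binary trees}\label{sec:trees}

For a test utility truncated at $b$, set
$$\Psi(e,y):=\max_{0\le x\le b}\{\Phi(e,x)-xy\}.$$
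This function is bounded and continuous on $E\times\RR_+$, and nonincreasing in $y$. In every market
\begin{equation}\label{eq:duality}
u_\M(\Phi)=\inf_{y\ge0,\ Y\in\cD}\big\{\EE[\Psi(\eta,yY)]+y\big\};
\end{equation}
the standard proof is in the appendix. Payoffs bound the value from below and deflators bound it from above. It is therefore enough to approximate the joint law of sufficiently many of both, and we shall never need to control all strategies in an approximating model.

In a continuous market, let $\cS$ be the space of stochastic integrals, null at $0$, with respect to finitely many of the local martingales $1/N_t$ and $S^i_t/N_t$. By the usual change of num\'eraire, the wealth processes are exactly the processes $N_t(1+L_t)$ with $L\in\cS$ and $L\ge-1$. Let $\cS_b$ consist of the bounded elements of $\cS$, and put
$$\cY:=\{Y\in L^2_+ : \EE[Y]=1\text{ and }\EE[YL_T]=0\text{ for all }L\in\cS_b\}.$$
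For $Y\in\cY$ write $Y_t:=\EE[Y|\cF_t]$. Since $\cS_b$ is stable under stopping, $Y_tL_t$ is a martingale for $L\in\cS_b$. By continuity and localization, $[Y,L]=0$ for all $L\in\cS$.

\begin{lemma}\label{lem:ito}
In a continuous market, $N\cD$ is the closure in probability of the solid hull of $\cY$, and {\bf(J)} holds.
\end{lemma}

\begin{proof}
We show that $\cC/N=\cY^\circ$. As $\cY$ is convex, the first assertion then follows from the bipolar theorem. For $Y\in\cY$ and $L\in\cS$ with $L\ge-1$, the process $Y_t(1+L_t)$ is a nonnegative local martingale. With Fatou's lemma this gives $\cC/N\subset\cY^\circ$.

Conversely, let $g\in\cY^\circ$, which we may assume bounded. In $L^2$, the polar cone of $\{L_T:L\in\cS_b\}-L^2_+$ is $\RR_+\cY$. By the Hahn--Banach theorem there are $L^l\in\cS_b$ with $(g-1-L^l_T)^+\to0$ in $L^2$. In particular $\EE[(1+L^l_T)^-]\to0$. By Doob's inequality, the probability that $1+L^l$ reaches $-\eps$ tends to zero. Let $\tilde L^l$ be $L^l$ stopped when this happens. By continuity, $1+\tilde L^l_T/(1+\eps)\in\cC/N$. The minimum of this variable and $g/(1+\eps)$ tends to $g/(1+\eps)$ in probability. Letting $\eps\to0$ gives $g\in\cC/N$.

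A bounded biconcave $F$ is nondecreasing in every coordinate. So it suffices to prove $\EE[F(X_T,Y_T)]\le F(\one,\one)$ when the coordinates of $X$ are nonnegative elements of $1+\cS$ and those of $Y_T$ lie in $\cY$. Averaging translates of $F$ by small positive vectors, we may assume $F$ smooth.

Apply It\^o's formula to $F(X_t,Y_t)$. The mixed terms vanish because $[X^i,Y^j]=0$, and the other second-order terms are nonpositive. The jump terms are nonpositive as well, since only $Y$ jumps and $F(x,\cdot)$ is concave. Hence $F(X_t,Y_t)$ is a bounded supermartingale, and
$$\EE[F(X_T,Y_T)]\le\EE[F(\one,Y_0)]\le F(\one,\one).\qedhere$$
\end{proof}

\begin{lemma}\label{lem:measure}
Property {\bf(J)} is preserved when $\PP$ is replaced by an equivalent probability.
\end{lemma}

\begin{proof}
Let $D$ be the density and $\hat N$ the new num\'eraire portfolio. The new polar is $\cD/D$, so $D/\hat N\in\cD$. Let $F\ge0$ be bounded, continuous and biconcave. The function
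$$\tilde F\big((s,x),(t,y)\big):=st\,F(x/s,y/t),$$
set to $0$ where $st=0$, is continuous and biconcave. Apply {\bf(J)} to $\tilde F\wedge b$ and to the vectors $(\hat N,X)$ and $(D/\hat N,Y)$, and let $b\to\infty$. This gives $\EE[D\,F(X/\hat N,\hat NY/D)]\le F(\one,\one)$, as required.
\end{proof}

By a \emph{tree} we mean a finite binary tree with strictly positive transition probabilities, in which each inner node is labelled \emph{traded} or \emph{untraded}. When a state is needed, each leaf carries a law on $E$, from which the state is drawn at the end. A martingale on the tree is \emph{traded} if it moves only at traded nodes, and \emph{untraded} if it moves only at untraded nodes. The product of one of each kind is a martingale. We use the same letter for such a martingale and its final value.

A traded martingale $Z>0$ starting at $1$ defines a \emph{tree market}. Its set $\cC$ is the solid hull of the variables $V/Z$, where $V\ge0$ is a traded martingale starting at $1$. Then $N=1/Z$, and $ZY\in\cD$ for every untraded martingale $Y\ge0$ starting at $1$.

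\begin{lemma}\label{lem:brownian}
{\rm(i)} Every tree, with its state, can be realized on the probability space of $\B$ so that the final value of each traded (respectively untraded) martingale is its initial value plus a bounded stochastic integral with respect to $W^1$ (respectively $W^2$).

{\rm(ii)} If $V=1+\int H\,\dd W^1$ takes values in $[c,1/c]$, where $c>0$, then $V_T$ is a limit in probability of variables $\cE(\int h\,\dd W^1)_T$ with $h$ bounded and with values in $[c/2,2/c]$.
\end{lemma}

\begin{proof}
(i) Divide $[0,T]$ into one interval for each level of the tree, followed by one more. At a traded node, choose the successor by comparing the current increment of $W^1$ with a suitable threshold. At an untraded node use $W^2$. Draw the state from the last increment of $W^2$. Given the past, each step of a traded martingale is a centered function of an increment of $W^1$, so it is a stochastic integral with respect to $W^1$. The untraded case is the same.

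(ii) Stop $1+\int H1_{\{|H|\le j\}}\dd W^1$ when it leaves $(c/2,2/c)$, and let $j\to\infty$.
\end{proof}

Let $\NN=\{0,1,\dots\}$. We say that a probability $\nu$ on $\RR_+^\NN\times\RR_+^\NN$ has the \emph{Jensen property} if $\int F\,\dd\nu\le F(\one,\one)$ for every bounded continuous biconcave $F$ depending on finitely many coordinates.

\begin{lemma}\label{lem:laminate}
If $\nu$ has the Jensen property, it is the weak limit of the laws of a sequence $(X_l,Y_l)$ of the following kind. For each $l$, the $X_l^i$ are traded and the $Y_l^i$ are untraded martingales on one tree. All are nonnegative and start at $1$, and all but finitely many are constant.
\end{lemma}

\begin{proof}
By a diagonal argument it suffices to treat the marginal of $\nu$ on $\RR_+^m\times\RR_+^m$. For $z$ in this set, let $\mathcal L(z)$ be the set of final laws of nonnegative pairs $(X,Y)$ which start at $z$ on some tree, with $X$ traded and $Y$ untraded. It contains $\delta_z$. Suppose that $z=pz'+(1-p)z''$, where $z'$ and $z''$ have the same first block or the same second block. Joining two trees at a new root gives
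\begin{equation}\label{eq:split}
p\mathcal L(z')+(1-p)\mathcal L(z'')\subset\mathcal L(z).
\end{equation}
In particular $\mathcal L(z)$ is convex.

Suppose that $\nu$ is not in the weak closure of $\mathcal L(\one)$. By the Hahn--Banach theorem there is a bounded continuous $g$ such that
$$\int g\,\dd\nu>F(\one),\qquad\text{where }F(z):=\sup_{\kappa\in\mathcal L(z)}\int g\,\dd\kappa .$$
The function $F$ is bounded, dominates $g$, and is biconcave by \eqref{eq:split}. Hence it is nondecreasing in each coordinate and locally Lipschitz in the open orthant. So $F(\cdot+\eps\one)$ is continuous on the closed orthant and dominates $g$. The Jensen property yields $\int g\,\dd\nu\le F((1+\eps)\one)$. As $\eps\to0$ we obtain a contradiction.
\end{proof}

\begin{lemma}\label{lem:embedding}
If $\nu$ has the Jensen property, there are nonnegative continuous local martingales $X^i,Y^i$ $(i\in\NN)$ on $[0,T]$, starting at $1$, such that $\langle X^i,Y^j\rangle=0$ for all $i,j$ and $(X_T,Y_T)$ has law $\nu$.
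\end{lemma}

\begin{proof}
By Lemmas \ref{lem:laminate} and \ref{lem:brownian}(i) there are such families $(X_l,Y_l)$, with bounded coordinates of which finitely many are nonconstant, whose final laws tend to $\nu$. Define
$$A_{l,t}:=t+\sum_{i\ge0}16^{-i}\big(\langle X^i_l\rangle_t+\langle Y^i_l\rangle_t\big).$$
A nonnegative continuous local martingale starting at $1$ is a time-changed Brownian motion, stopped no later than its first visit to $0$. So its total quadratic variation exceeds $a^2$ with probability at most $1/a$. Using this with $2^ia$ for the $i$-th coordinates gives
$$\PP(A_{l,T}>T+3a^2)\le4/a.$$

Change time by the inverse of $A_l$, keeping the processes constant after time $A_{l,T}$. The new $i$-th coordinates have brackets with Lipschitz constant $16^i$. Hence they are tight in $C(\RR_+)$, and all their moments are bounded on compact intervals, uniformly in $l$.

Take a subsequential limit in law, jointly with $A_{l,T}$. By uniform integrability, the limits $X^i$, $Y^j$ and $X^iY^j$ are martingales in the filtration of $(X,Y)$. They are nonnegative and constant after the finite limit of $A_{l,T}$. Since evaluation is continuous in the path and the time, their final values have law $\nu$. Now map $[0,\infty]$ increasingly onto $[0,T]$ and take the usual augmentation. The processes are continuous on the closed interval, and stopping at exit times from bounded intervals shows that they are local martingales there.
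\end{proof}

The next proposition is the core of the argument.

\begin{proposition}\label{prop:core}
Let the markets $\M_k$ satisfy {\bf(J)}, with $(\eta_k,N_k)$ tight in $E\times\RR_+$. Then a subsequence converges to a continuous market $\M'$, and along it $N_k\to N'$ in law. The market $\M'$ is a limit of tree markets, of weak perturbations of $\B$, and of strong perturbations of $\B$. If $N'=1$, the tree markets can be taken with $Z=1$. If $N'$ has moments of all positive orders, both sequences of perturbations can be chosen to satisfy {\bf(M)}.
\end{proposition}

\begin{proof}
\emph{Step 1: countably many utilities.} Choose compact sets $K_j\subset E$ with $\PP(\eta_k\notin K_j)\le1/j$ for all $k$. Limits in law of the states satisfy the same bounds. Let $\Phi,\tilde\Phi$ be test utilities which are bounded by $b$ and truncated at $b$. In any market whose state satisfies these bounds,
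\begin{equation}\label{eq:equi}
|u(\Phi)-u(\tilde\Phi)|\le\sup_{K_j\times[0,b]}|\Phi-\tilde\Phi|+2b/j .
\end{equation}
For all positive integers $b,j$, choose a countable set of such utilities which is dense for the seminorm on the right. Enumerate the union as $(\Phi_i)_{i\ge1}$, with conjugates $\Psi_i$. By \eqref{eq:equi} and Remark \ref{rem:tight}, convergence among these markets can be checked on the $\Phi_i$.

\smallskip
\emph{Step 2: the limit law.} Put $X^0_k:=1/N_k$ and $Y^0_k:=1$. For $i\ge1$ use \eqref{eq:duality} to choose $X^i_k\in\cC_k/N_k$, $Y^i_k\in N_k\cD_k$ and $y^i_k\ge0$ such that both
$$\EE[\Phi_i(\eta_k,X^i_k/X^0_k)]\qquad\text{and}\qquad\EE[\Psi_i(\eta_k,y^i_kX^0_kY^i_k)]+y^i_k$$
are within $1/k$ of $u_{\M_k}(\Phi_i)$. For fixed $i$ the numbers $y^i_k$ are bounded, and $X^i_k,Y^i_k$ have mean at most $1$. Along a subsequence, $u_{\M_k}(\Phi_i)\to c_i$ and $y^i_k\to y^i$ for all $i$, and $(\eta_k,X_k,Y_k)$ converges in law to some $(\eta,X,Y)$. Tightness of $N_k$ gives $X^0>0$. Hence
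\begin{equation}\label{eq:nogap}
\EE[\Phi_i(\eta,X^i/X^0)]=c_i=\EE[\Psi_i(\eta,y^iX^0Y^i)]+y^i .
\end{equation}
By {\bf(J)}, the law $\nu$ of $(X,Y)$ has the Jensen property.

Consider any markets $\tilde\M_l$ whose states have the law of $\eta$ and which carry random variables satisfying
\begin{equation}\label{eq:recovery}
\begin{gathered}
\tilde X^0_l>0,\qquad \tilde X^i_l/\tilde X^0_l\in\tilde\cC_l,\qquad \tilde X^0_l\tilde Y^i_l\in\tilde\cD_l\quad(i\ge1),\\
(\tilde\eta_l,\tilde X_l,\tilde Y_l)\to(\eta,X,Y)\ \text{ in law}.
\end{gathered}
\end{equation}
The first equality in \eqref{eq:nogap} gives $\liminf_lu_{\tilde\M_l}(\Phi_i)\ge c_i$. The second, with \eqref{eq:duality}, gives $\limsup_lu_{\tilde\M_l}(\Phi_i)\le c_i$. So these values tend to $c_i$.

\smallskip
\emph{Step 3: the continuous market.} Take the processes given by Lemma \ref{lem:embedding} for $\nu$. Add an independent uniform variable to the filtration, and use it to construct $\eta'$ such that $(\eta',X_T,Y_T)$ has the law of $(\eta,X,Y)$. Since $X^0_T>0$, the process $X^0_t$ is strictly positive.

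Let $\M'$ have the assets $1/X^0_t$ and $X^i_t/X^0_t$. It is a continuous market with $N'_t=1/X^0_t$, and $\cS$ consists of integrals with respect to the $X^i$. These are orthogonal to each $Y^j$, so $X^0_TY^j_T\in\cD'$. Thus the constant sequence $\M'$ satisfies \eqref{eq:recovery}, and $u_{\M'}(\Phi_i)=c_i$. By Step 1, our subsequence converges to $\M'$, and so does every sequence $\tilde\M_l$ as in Step 2.

\smallskip
\emph{Step 4: tree markets.} Let $(\tilde X_l,\tilde Y_l)$ be given by Lemma \ref{lem:laminate}. By Skorokhod's representation they can be coupled with $(\eta,X,Y)$ so as to converge almost surely to $(X,Y)$. Attach to each leaf the conditional law of $\eta$ given the corresponding value of $(\tilde X_l,\tilde Y_l)$. Replace $\tilde X^0_l$ with $(1-\eps_l)\tilde X^0_l+\eps_l$, where $\eps_l\downarrow0$. The tree markets with $Z=\tilde X^0_l$ then satisfy \eqref{eq:recovery}. If $X^0=1$ we may simply take $\tilde X^0_l=1$.

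Suppose $1/X^0$ has all positive moments. For fixed $\eps,r>0$, the function $((1-\eps)x+\eps)^{-r}$ is bounded, continuous and at most $1+x^{-r}$. Letting $\eps_l$ decrease slowly enough, we obtain
\begin{equation}\label{eq:moments}
\sup_l\EE[(\tilde X^0_l)^{-r}]<\infty\quad\text{for every }r>0.
\end{equation}

\smallskip
\emph{Step 5: strong perturbations.} Realize the $l$-th tree as in Lemma \ref{lem:brownian}(i). By Lemma \ref{lem:brownian}(ii), replace $\tilde X^0_l$ with a variable $\cE(-\int h_l\,\dd W^1)_T$, where $h_l$ is bounded, at $L^1$-distance at most $1/l$. We may also require that the negative moments of orders $1,\dots,l$ change by at most $1$.

In the strong perturbation by $h_l$, this new variable is $1/N$, and $\cS$ consists of the integrals with respect to $W^1$. Hence \eqref{eq:recovery} holds, and \eqref{eq:moments} implies {\bf(M)}.

\smallskip
\emph{Step 6: weak perturbations.} Fix $l$ and let $Z=\tilde X^0_l$ be as in Step 4. Multiply the transition probability from a node $v$ to a successor $v'$ by $Z(v')/Z(v)$. This changes nothing at untraded nodes. For the new probabilities, $1/Z$ and $\tilde X^i_l/Z$ are traded martingales and the $\tilde Y^i_l$ are untraded martingales. Realize this new tree in $\B$ under $\PP$. Then $\tilde X^i_l/Z$ is a payoff of $\B$ and $\tilde Y^i_l$ is a deflator of $\B$.

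Under the probability $Z^{-1}\cdot\PP$, the tree has its original transition probabilities and $Z\tilde Y^i_l$ is a deflator. So $\B$, with these probabilities, satisfies \eqref{eq:recovery}. Finally, use Lemma \ref{lem:brownian}(ii) to replace the density $Z^{-1}$ with some $\cE(\int h_l\,\dd W^1)_T$, where $h_l$ is bounded, at $L^1$-distance at most $1/l$. This changes $u(\Phi)$ by at most $\sup|\Phi|/l$. The num\'eraire portfolio of a weak perturbation is its density, so {\bf(M)} follows as in Step 5.
\end{proof}

\section{Stability and sensitivity}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:closure}]
Continuous markets satisfy {\bf(J)} by Lemma \ref{lem:ito}. Proposition \ref{prop:core} gives (ii), and applied to a constant sequence it gives (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:static}]
Clearly (a) implies (b). Proposition \ref{prop:core}, applied to a constant sequence, shows that (d) implies (a). Under (c) we have $N(\eta')\in\cC'$ and $1/N(\eta')\in\cD'$, so $N'=N(\eta')$. Then (d) follows from Lemma \ref{lem:ito}.

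Assume (b). By Remark \ref{rem:tight} and Theorem \ref{thm:closure}(ii), there is a continuous market $\M'$ with $u_{\M'}=u_\M$ on test utilities. In particular $\eta'$ has law $\PP$. By approximation in $L^1(\PP)$, the equality extends to $\Phi(e,x)=D(e)(x\wedge g(e))$ with $D,g\ge0$ bounded and Borel.

For bounded $X\in\cC$, take $D=1$ and $g=X$. Then $\sup_{X'\in\cC'}\EE[X'\wedge X(\eta')]=\EE[X(\eta')]$. As $\cC'$ is solid and closed, $X(\eta')\in\cC'$. For bounded $Y\in\cD$, take $D=Y$ and $g=b$. Then $\EE[Y(\eta')(X'\wedge b)]\le1$ for all $X'\in\cC'$ and all $b$, so $Y(\eta')\in\cD'$. Unbounded elements follow by truncation, which proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:effective}]
(i) Write $G^k:=G(\mu^k,\sigma^k)$ and $M^k:=\int G^k\iota\,\dd W$. Since $G^k\iota\iota^\top G^k=G^k$, both $(M^k,G^k)$ and $(M,G)$ satisfy
\begin{equation}\label{eq:brackets}
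\dd\langle M\rangle=G\,\dd t,\qquad\dd\langle M,W\rangle=G\iota\,\dd t .
\end{equation}
In each of these markets, $1/N=\cE(-M^{n+1})_T$ and $\cS$ consists of the integrals with respect to $M$. The process $M^\perp:=W-\iota^\top M$ is orthogonal to $M$ and has bracket $\int(I-\iota^\top G\iota)\dd t$.

Consider any Brownian motion $W$ and continuous local martingale $M$, null at $0$ and in a common filtration, satisfying \eqref{eq:brackets} with $G=G(W)$. Then $M':=M-\int G\iota\,\dd W$ is orthogonal to $W$ and has bracket $\int\Sigma^2\dd t$. For bounded Borel $g$ and a deterministic step function $a$, the variable
$$g(W)\exp\Big(i\int_0^Ta^\top\dd M'+\frac12\int_0^T|\Sigma a|^2\dd t\Big)$$
is the final value of a product of two bounded orthogonal martingales. So it equals $\EE[g(W)]$ plus a stochastic integral with respect to $(W,M)$ of mean zero. This shows that $M'$ is conditionally Gaussian given $W$, and determines the law of $(W,M)$. Since these variables are total in $L^2(\sigma(W,M))$, it also shows that $(W,M)$ has the martingale representation property in its own filtration.

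By monotonicity, the convergence in \eqref{eq:average} is uniform in $t$. Hence $(W,M^k,\int G^k\dd t)$ is tight \cite[VI.4.13]{JS}. Limits in law of continuous local martingales are local martingales \cite[IX.1.17]{JS}. Applying this jointly to $W$, $M^k$ and their compensated products, we see that every limit point satisfies \eqref{eq:brackets}. Therefore
\begin{equation}\label{eq:clt}
\Big(W,M^k,\int G^k\dd t\Big)\longrightarrow\Big(W,M,\int G\,\dd t\Big)\quad\text{in law}.
\end{equation}

Call an integrand \emph{elementary} if it is constant on the intervals of a deterministic partition, with values which are bounded continuous functions of the past of $(W,M)$. In $\M(G)$ consider
\begin{equation}\label{eq:elementary}
N\,\cE\Big(\int\vartheta^\top\dd M\Big)_T\in\cC,\qquad N^{-1}\cE\Big(\int\psi^\top\dd M^\perp\Big)_T\in\cD,
\end{equation}
with $\vartheta,\psi$ elementary. These variables suffice in the definition of $u$ and in \eqref{eq:duality}, respectively. Indeed, by martingale representation and orthogonality, every element of $\cY$ is $1$ plus an integral with respect to $M^\perp$. A nonnegative continuous local martingale $V$ starting at $1$ is approximated by $(1-\eps)V+\eps$, which is a stochastic exponential. Its integrand can be truncated and then approximated by elementary ones. Lemma \ref{lem:ito}, with the continuity and monotonicity of $\Phi$ and $\Psi$, completes the justification.

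Each variable in \eqref{eq:elementary} is a continuous function of $(W,M,\int G\,\dd t)$. The same function of $(W,M^k,\int G^k\dd t)$ belongs to $\cC_k$, respectively $\cD_k$. By \eqref{eq:clt}, for every truncated test utility,
$$u_{\M(G)}(\Phi)\le\liminf_ku_{\M_k}(\Phi)\le\limsup_ku_{\M_k}(\Phi)\le u_{\M(G)}(\Phi).$$

(ii) First let $G\in\Gamma_d$ be a fixed matrix, with upper left block $A$, last column $(b,c)$, $b\in\RR^n$. The extreme points of $\{a\in[0,1]^n:\sum a_i=d\}$ have entries $0$ or $1$. Diagonalizing $A$, we can therefore write it as a convex combination $\sum_jp_j\Pi_j$ of orthogonal projections of rank $d$. Since $G\succeq0$, we have $b=Av$ for some $v$, and $s^2:=c-v^\top Av\ge0$. Choose unit vectors $w_j$ in the range of $\Pi_j$ and put
$$\lambda_j^\pm:=\Pi_jv\pm sw_j.$$
Let the rows of $\sigma_j$ be an orthonormal basis of that range, and let $\mu_j^\pm:=\sigma_j\lambda_j^\pm$. Then
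$$G=\sum_j\frac{p_j}2\big(G(\mu_j^+,\sigma_j)+G(\mu_j^-,\sigma_j)\big).$$

If $G$ is a predictable step process with finitely many values, we obtain \eqref{eq:average} by cycling faster and faster through these coefficients, in the stated proportions of time. Such processes are dense in $L^1(\PP\otimes\dd t)$ among bounded predictable $\Gamma_d$-valued processes, and a diagonal argument concludes.
\end{proof}

We now use the approximation by trees to carry an elementary property of averages over to all markets satisfying {\bf(J)}.

\begin{proof}[Proof of Theorem \ref{thm:analytic}]
We can write $\dd\QQ_\tau/\dd\QQ_0=D_\tau(\eta)$ with a state $\eta\in[0,1]$. In the first case $\eta=\xi$ and $D_\tau(e)=e^{\tau e}$, meaning $\exp(\tau\eta)$ at $\eta$. In the second case $\eta=\dd\QQ/\dd\QQ_0$ and $D_\tau(\eta)=1-\eta+\eta\exp(\tau)$.

\smallskip
\emph{Step 1: reduction to $N=1$.} The value under $\QQ_0$ is finite and $U$ has asymptotic elasticity less than $1$. By \cite[Theorem 3.2]{KS} there is an optimizer $\hat X>0$, and
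$$\int XU'(\hat X)\,\dd\QQ_0\le\int\hat XU'(\hat X)\,\dd\QQ_0\qquad\text{for all }X\in\cC.$$
Thus $\hat X$ is the num\'eraire portfolio under the probability $\hat\PP$ proportional to $\hat X^{1-\gamma}\cdot\QQ_0$. By Lemma \ref{lem:measure}, the market with probability $\hat\PP$ and payoffs $\cC/\hat X$ satisfies {\bf(J)}, and it has $N=1$. By homogeneity of $U$, its value for the utility $D_\tau U$ is $\exp(f(\tau)-f(0))\,U(1)$.

\smallskip
\emph{Step 2: reduction to trees.} By Proposition \ref{prop:core} this market is a limit of tree markets with $Z=1$. In all these markets $\EE[X]\le1$ for $X\in\cC$. We claim that their values for $D_\tau U$ converge. For $\gamma<1$ this follows from
$$0\le U(x)-U(x\wedge b)\le b^{-\gamma}x/(1-\gamma).$$
For $\gamma>1$ let $\tilde U(x):=U((1-\eps)(x\wedge b)+\eps)$. Then $D_\tau\tilde U$ is a test utility, and $u(D_\tau\tilde U)\le u(D_\tau U)$ because $\cC$ is convex, solid and contains $1$. Since $U<0$, we also have $\tilde U\ge(1-\eps)^{1-\gamma}(U+U(b))$. So the two values are close, uniformly in the market, for small $\eps$ and large $b$. This proves the claim.

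\smallskip
\emph{Step 3: the recursion.} In a tree market with $Z=1$, the value at a node $v$ with wealth $x$ has the form $\exp(f_v(\tau))U(x)$. At a leaf, $f_v=\log\EE[D_\tau(\eta)\,|\,v]$. At an inner node with successors $v_\pm$ and probabilities $p_\pm$,
\begin{equation}\label{eq:recursion}
f_v=\frac1a\log\big(p_+\exp(af_{v_+})+p_-\exp(af_{v_-})\big),
\end{equation}
where $a=1$ if $v$ is untraded and $a=1/\gamma$ if $v$ is traded. Indeed, wealth stays constant at an untraded node. At a traded node the constraint is $p_+x_++p_-x_-=x$, and the optimal $x_\pm$ are proportional to $\exp(f_{v_\pm}/\gamma)$.

Let $\mathcal H$ be the set of holomorphic functions on the strip which are real on $\RR$ and satisfy \eqref{eq:pick}. For $0\le\theta<\pi$ the sector $\{w\ne0:0\le\arg w\le\theta\}$ is convex, and the principal logarithm is holomorphic near it. For $0\le\im z<\rho$, the number $D_z(\eta)$ lies in the sector with $\theta=\im z$. So $f_v\in\mathcal H$ at the leaves.

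If $f_{v_\pm}\in\mathcal H$, then $\exp(af_{v_\pm}(z))$ lie in the sector with $\theta=a\im z$, which is less than $\pi$ because $a\rho\le\pi$. So does their average, and $f_v\in\mathcal H$ by \eqref{eq:recursion}. In both steps the lower half of the strip follows by conjugation.

The functions at the roots thus belong to $\mathcal H$ and vanish at $0$. Their imaginary parts are bounded, so they form a normal family. By Step 2 they converge on $\RR$ to $f-f(0)$. Vitali's theorem gives $f\in\mathcal H$.

\smallskip
\emph{Step 4: bounds and optimality.} Let $\tau\in\RR$, $r<\rho$ and $m\ge2$. On $[0,\pi]$, the function
$$\theta\mapsto\im f(\tau+r\exp(i\theta))-\tfrac r2\sin\theta$$
is bounded in absolute value by $\frac r2\sin\theta$. Its $m$-th sine coefficient is $f^{(m)}(\tau)r^m/m!$. Therefore
$$\frac{|f^{(m)}(\tau)|\,r^m}{m!}\le\frac r\pi\int_0^\pi\sin\theta\,|\sin m\theta|\,\dd\theta\le\frac r2,$$
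and we let $r\uparrow\rho$.

Finally, in $\B$ take $\xi=1_{\{W^2_T>0\}}$ or $\xi=1_{\{W^1_T>0\}}$. The first-order condition shows that the optimal payoff is $1$ in the first case and is proportional to $\exp(\tau\xi/\gamma)$ in the second. So $f(\tau)-f(0)=\frac1a\log\frac{1+\exp(a\tau)}2$, with $a=1$ or $a=1/\gamma$ respectively. These functions are singular at $i\pi$ and $i\pi\gamma$.
\end{proof}

\section{A final discussion}\label{sec:final}

The examples in \cite{BS} show that a weak and a strong perturbation in the same direction can have different derivatives. Theorem \ref{thm:closure} shows that the two families nevertheless have the same closure, and that varying the volatility adds nothing to it. Consequently, any closed condition on the values of finitely many test utilities which holds for all weak perturbations of $\B$ holds in every continuous market. By Theorem \ref{thm:static} and Example 2, one cannot expect such a transfer to markets with jumps.

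The reason is visible on trees. An untraded lottery averages utility functions at a common wealth, while a traded one averages their conjugates at a common marginal utility. These are the parallel and series connections of the theory of composites \cite{Mil}. When prices are continuous, every market is a limit of alternations of the two. The trinomial step mixes traded and untraded risk in a way that no such alternation reproduces.

Some limitations remain. The approximating perturbations are neither small nor uniformly bounded, and our proof gives no rate. We do not know whether the limit in Theorem \ref{thm:closure}(ii) can always be realized with finitely many assets. A bounded nonnegative endowment can be included through the state, but only when the traded wealth stays nonnegative; borrowing against the endowment, which causes the instability in \cite{Wes}, is not covered. Finally, Theorem \ref{thm:analytic} is restricted to power utility. It allows unbounded densities along mixtures, but it does not treat the curves $\tau\mapsto\cE(\tau\int h^\top\dd W)_T$ of \cite{BS}.

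\section*{Appendix}

\begin{proof}[Proof of \eqref{eq:duality}]
Since $1\in\cC$, we have $\cD\subset L^1$. Let $K:=\{X:0\le X\le b\}$, which is convex and weak* compact in $L^\infty$. Consider
$$\Lambda(X;y,V):=\EE[\Phi(\eta,X)-XV]+y$$
for $X\in K$ and $(y,V)$ in the convex cone $\{y\ge0,\ V\in y\cD\}$. It is affine in $(y,V)$. In $X$ it is concave and $L^1$-continuous on $K$, hence weak* upper semicontinuous there. By the minimax theorem \cite{Fan}, $\sup_X\inf_{y,V}\Lambda=\inf_{y,V}\sup_X\Lambda$.

By the bipolar theorem, the inner infimum on the left is $\EE[\Phi(\eta,X)]$ if $X\in\cC$ and $-\infty$ otherwise. As $\cC$ is solid, the left side is $u_\M(\Phi)$. The inner supremum on the right is $\EE[\Psi(\eta,V)]+y$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:wealth}]
If $U$ is bounded, then $DU$ is a test utility. Otherwise fix $\beta\in(1/p,1)$. For $X\in\cC_k$, H\"older's inequality and $\EE[X/N_k]\le1$ give
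$$\EE[X^\beta]\le\EE\big[N_k^{\beta/(1-\beta)}\big]^{1-\beta}\le C'.$$
The test utilities $(x\wedge b)^\beta$ carry this bound over to $\cC$. Since $0\le U(x)-U(x\wedge b)\le Cb^{1/p-\beta}x^\beta$, the variables $U(X)$ are uniformly integrable over all these markets. In both cases, then, the values converge for $DU$, and also for $DU+\eps\phi$ when $\phi$ is a test utility and $\eps>0$.

In each market, a maximizing sequence for $DU$ is Cauchy in probability. Otherwise, by strict concavity and boundedness in probability, midpoints of its terms would exceed the supremum. Hence there is a unique optimizer, and every maximizing sequence converges to it.

Let $X_\eps\in\cC$ be $\eps^2$-optimal for $DU+\eps\phi$. As $\eps\to0$ it is maximizing for $DU$, so $X_\eps\to\hat X$. Therefore
$$\limsup_k\EE[\phi(\eta_k,\hat X_k)]\le\frac{u_\M(DU+\eps\phi)-u_\M(DU)}\eps\le\EE[\phi(\eta,X_\eps)]+\eps,$$
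and the right side tends to $\EE[\phi(\eta,\hat X)]$.

By Remark \ref{rem:tight} the laws of $(\eta_k,\hat X_k)$ are tight. For any limit point $\nu$, any bounded continuous $g\ge0$ and any $a>0$, we have just shown that
$$\Delta(g,a):=\EE[g(\eta)(\hat X\wedge a)]-\int g(e)(x\wedge a)\,\nu(\dd e,\dd x)\ge0.$$
Write $U(x)=\int(x\wedge a)\,\kappa(\dd a)$, where the measure $\kappa=-U''$ has full support in $(0,\infty)$. Convergence of the values and uniform integrability give $\int\Delta(D,a)\,\kappa(\dd a)=0$. By continuity, $\Delta(D,a)=0$ for all $a$. As $\Delta$ is additive in $g$ and nonnegative, $\Delta(g,a)=0$ whenever $0\le g\le D$. Together with its first marginal, which is the law of $\eta$, these identities determine $\nu$. So $\nu$ is the law of $(\eta,\hat X)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AH} R.~J. Aumann and S. Hart. Bi-convexity and bi-martingales. \emph{Israel J. Math.} 54 (1986), 159--180.

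\bibitem{BaSz} \'A. Backhausz and B. Szegedy. Action convergence of operators and graphs. \emph{Canad. J. Math.} 74 (2022), 72--121.

\bibitem{BBBE} J. Backhoff-Veraguas, D. Bartl, M. Beiglb\"ock and M. Eder. Adapted Wasserstein distances and stability in mathematical finance. \emph{Finance Stoch.} 24 (2020), 601--632.

\bibitem{BS} J. Backhoff Veraguas and F.~J. Silva. Sensitivity analysis for expected utility maximization in incomplete Brownian market models. arXiv:1504.02734.

\bibitem{BBPSZ} D. Bartl, M. Beiglb\"ock, G. Pammer, S. Schrott and X. Zhang. The Wasserstein space of stochastic processes in continuous time. arXiv:2501.14135.

\bibitem{BDG} E. Bayraktar, Y. Dolinsky and J. Guo. Continuity of utility maximization under weak convergence. \emph{Math. Financ. Econ.} 14 (2020), 725--757.

\bibitem{Ber} D.~J. Bergman. The dielectric constant of a composite material: a problem in classical physics. \emph{Phys. Rep.} 43 (1978), 377--407.

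\bibitem{BrS} W. Brannath and W. Schachermayer. A bipolar theorem for $L^0_+(\Omega,\mathcal F,\mathbb P)$. \emph{S\'eminaire de Probabilit\'es XXXIII}, Springer, 1999, 349--354.

\bibitem{Bur} D.~L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. \emph{Ann. Probab.} 12 (1984), 647--702.

\bibitem{Del} F. Delbaen. The structure of m-stable sets and in particular of the set of risk neutral measures. \emph{S\'eminaire de Probabilit\'es XXXIX}, Springer, 2006, 215--258.

\bibitem{DH} D. Duffie and C.-F. Huang. Implementing Arrow--Debreu equilibria by continuous trading of few long-lived securities. \emph{Econometrica} 53 (1985), 1337--1356.

\bibitem{Fan} K. Fan. Minimax theorems. \emph{Proc. Nat. Acad. Sci. USA} 39 (1953), 42--47.

\bibitem{FSZ} J.-P. Fouque, R. Sircar and T. Zariphopoulou. Portfolio optimization and stochastic volatility asymptotics. \emph{Math. Finance} 27 (2017), 704--745.

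\bibitem{JS} J. Jacod and A.~N. Shiryaev. \emph{Limit Theorems for Stochastic Processes}. Second edition, Springer, 2003.

\bibitem{Kar} C. Kardaras. Num\'eraire-invariant preferences in financial modeling. \emph{Ann. Appl. Probab.} 20 (2010), 1697--1728.

\bibitem{KZ} C. Kardaras and G. \v{Z}itkovi\'c. Stability of the utility maximization problem with random endowment in incomplete markets. \emph{Math. Finance} 21 (2011), 313--333.

\bibitem{KP} D. Kramkov and S. Pulido. Stability and analytic expansions of local solutions of systems of quadratic BSDEs with applications to a price impact model. \emph{SIAM J. Financial Math.} 7 (2016), 567--587.

\bibitem{KS} D. Kramkov and W. Schachermayer. The asymptotic elasticity of utility functions and optimal investment in incomplete markets. \emph{Ann. Appl. Probab.} 9 (1999), 904--950.

\bibitem{Kur} T.~G. Kurtz. Random time changes and convergence in distribution under the Meyer--Zheng conditions. \emph{Ann. Probab.} 19 (1991), 1010--1034.

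\bibitem{LMZ} K. Larsen, O. Mostovyi and G. \v{Z}itkovi\'c. An expansion in the model space in the context of utility maximization. \emph{Finance Stoch.} 22 (2018), 297--326.

\bibitem{LZ} K. Larsen and G. \v{Z}itkovi\'c. Stability of utility-maximization in incomplete markets. \emph{Stochastic Process. Appl.} 117 (2007), 1642--1662.

\bibitem{Mer71} R.~C. Merton. Optimum consumption and portfolio rules in a continuous-time model. \emph{J. Econom. Theory} 3 (1971), 373--413.

\bibitem{Mer73} R.~C. Merton. An intertemporal capital asset pricing model. \emph{Econometrica} 41 (1973), 867--887.

\bibitem{Mil} G.~W. Milton. \emph{The Theory of Composites}. Cambridge University Press, 2002.

\bibitem{MS} O. Mostovyi and M. S\^irbu. Sensitivity analysis of the utility maximisation problem with respect to model perturbations. \emph{Finance Stoch.} 23 (2019), 595--640.

\bibitem{MZ} O. Mostovyi and T. Zariphopoulou. High-order expansions of the optimizer map via Bell polynomials. arXiv:2608.08900.

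\bibitem{Ped} P. Pedregal. Laminates and microstructure. \emph{European J. Appl. Math.} 4 (1993), 121--149.

\bibitem{Wes} K. Weston. Stability of utility maximization in nonequivalent markets. \emph{Finance Stoch.} 20 (2016), 511--541.

\end{thebibliography}

\end{document}
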